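# Approximate Baum-Welch Reestimation of Log-Linear Rational Forms in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of a ratio of two path sums over directed acyclic graphs, the problem that underlies discriminative training of hidden Markov models and conditional random fields. Yianilos extended the Baum-Welch decomposition to such ratios, but his steps shrink in proportion to the graph's depth $\ell$. We show that this slowdown can be avoided, with no assumption on topology or mixing, by replacing the forward-backward computation in the denominator.

Our main result concerns log-linear weights with scalar parameters, tied in any pattern, whose logarithms vary by at most $R$. On graphs with $m$ edges, the full reestimation step, in which the denominator is not bounded at all, is computed to additive error $\varepsilon\ell$ by $O((R/\varepsilon)\log m)$ rounds. Each round consists of one flow projection and independent closed-form updates. For polynomially bounded data the total randomized time is $m^{1+o(1)}R/\varepsilon$. When the numerator is a single path, this approximates the global maximum. In contrast, methods that use only finite-precision values and gradients need nearly $\sqrt m$ forward-backward passes in the worst case. For arbitrary positive weight functions, we show that Yianilos's exponent $\ell$ may be replaced by any $p>0$ at a one-time loss of at most $(\ell/p)(1+\log(m/\ell))$.

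**Keywords:** Baum-Welch, expectation maximization (EM), discriminative training, conditional random fields (CRF), iterative scaling, entropic flows, area convexity.

## 1 Introduction

Let $(V,E)$ be a directed acyclic graph (DAG) with $m\ge2$ edges, one source and one sink, in which every edge lies on a source-sink path. Let $\ell$, the *depth*, be the length of the longest such path. Each edge $e$ belongs to a class $c(e)\in\{1,\dots,k\}$ and carries a positive weight $w_e(\Psi)$ that depends only on the block $\Psi_{c(e)}$ of the parameters. Let $D(\Psi)$ be the sum, over source-sink paths, of the product of their weights. A second graph, with edge set $E_N$ and no greater size or depth, defines $N(\Psi)$ in the same way. Following Yianilos [22] we call $N/D$ a *rational product flow*. The goal is to maximize

$$F(\Psi)=\log N(\Psi)-\log D(\Psi).$$

In discriminative training $F$ is a conditional log-likelihood, and several observations are handled by joining their graphs in series. An error of $\varepsilon\ell$ in $F$ then amounts to $\varepsilon$ nats per edge of the longest path, or $2\varepsilon$ per time step of a hidden Markov model (HMM).

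Fix current parameters $\Psi$. In either graph, the forward-backward algorithm yields the fraction $\gamma_e$ of the total path weight that passes through $e$. Put

$$Q_i(\Psi_i')=\sum_{e\in E_N,\ c(e)=i}\gamma_e\log\frac{w_e(\Psi')}{w_e(\Psi)},\qquad M(\Psi')=\sum_{i=1}^kQ_i(\Psi'_i)-\log\frac{D(\Psi')}{D(\Psi)}. \tag{1}$$

The inequality of Baum et al. [2] states that $F(\Psi')-F(\Psi)\ge M(\Psi')$. We call the maximization of $M$ the *full reestimation step*. When $D$ is constant it is the Baum-Welch step, and it separates into $k$ subproblems. Otherwise the denominator couples them. Yianilos restores the separation with the bound

$$\log\frac{D(\Psi')}{D(\Psi)}\le\sum_{e\in E}\frac{\gamma_e}{\ell}\left[\left(\frac{w_e(\Psi')}{w_e(\Psi)}\right)^{\ell}-1\right]. \tag{2}$$

He observes that the exponent forces very small steps on long observations, and suggests searching for a smaller one. Behind this lies a broader question: does reestimating a rational form inherently cost much more than the linear time of Baum-Welch?

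Call the weights *log-linear with range* $R\ge1$ if each $\Psi_i$ ranges over a compact convex set on which each $\log w_e$ is affine and varies by at most $R$. Call them *scalar* if these sets are intervals. CRFs and hidden CRFs with box constraints are scalar once each edge is subdivided into one edge per active feature. We prove three things.

- For arbitrary positive weight functions, (2) holds with any exponent $p$, provided that $\gamma$ and $D$ are replaced by tempered versions. The resulting loss in $F$ is paid only once, however many iterations are performed (Theorem 1).
- For scalar log-linear weights and polynomially bounded data, the full step is computed to within $\varepsilon\ell$ in randomized time $m^{1+o(1)}R/\varepsilon$ on every DAG (Theorem 2, our main result). In particular, a CRF with a given label path is trained to that accuracy in that time.
- Any method that sees only values and gradients of $\log D$, to $O(\log m)$ bits, can be forced to make $\Omega(\sqrt{m/\log m})$ passes, even with $R$ and $\varepsilon$ constant (Theorem 3).

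The subject begins with [2, 10], and the discriminative criterion with [1]. Monotone methods for it include [12, 18, 22, 13, 17]. For log-linear weights, (2) is the bound behind generalized iterative scaling [9], whose slowness on long sequences was noted when CRFs were introduced [19]. The guarantees for dual methods such as [7] depend on the norm of a whole path's feature vector, which grows with $\ell$. In our scalar setting, standard analyses solve the full step in $O(\ell R^2/\varepsilon)$ passes by using smoothness, or in $O((m/\ell)R^2/\varepsilon^2)$ passes by diagonally scaled subgradients [11]. For fixed $R$ and $\varepsilon$, the better of the two takes time $O(m^{3/2})$. We know of no earlier bound with a smaller exponent for general DAGs.

Several of our tools are borrowed. Theorem 1 applies Nesterov's smoothing [20] with an entropy on edges instead of paths. Lemma 2 is a relative smoothness argument in the sense of [3]. The flow-weighted quadratic in Theorem 2 comes from Sherman's area convexity [21], as developed in [15, 16], and the extrapolation resembles that of [4]. Lemma 4 uses a dilated entropy [14]. The running time rests on the convex flow algorithm of Chen et al. [6], which Chen, Graur and Sidford [5] combined with area convexity to solve multicommodity flow problems. Our contribution starts from the observation that a single divergence on edges controls both the entropy of paths and the tying of parameters, with no factor of $\ell$ in either.

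## 2 Tempered Decomposition

By a *flow* we mean a nonnegative source-sink flow of value one in the denominator graph. Its entries are at most $1$ and sum to at most $\ell$. For a flow $f$ and an edge $e=(r,s)$, let $\bar f_e$ be the total flow leaving $r$, and let $\pi(f)_e=f_e/\bar f_e$. The Markov chain with transition probabilities $\pi(f)$ uses $e$ with probability $f_e$, and its entropy is

$$H(f)=-\sum_e f_e\log\pi(f)_e .$$

The function $H$ is concave, being a sum of perspectives of the entropy function, and $0\le H\le\ell\log m$. Logarithms are natural, functions of vectors act entrywise, and terms with $f_e=0$ are omitted. For $x\in\mathbb R^E$, let $A(x)$ be the logarithm of the graph's path sum under the weights $\exp x$. Define

$$G(f,x)=\langle f,x\rangle+H(f),\qquad K(f,g)=\sum_e\Big(f_e\log\frac{f_e}{g_e}-f_e+g_e\Big),\qquad d(f,g)=\|\sqrt f-\sqrt g\|_2 ,$$

with $0\log0=0$ in $K$. Applying $\log y\le y-1$ to $y=\sqrt{g_e/f_e}$ gives $K\ge d^2$.

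**Lemma 1** *Let $z$ be a flow and $g$ a positive flow. Then*

$$H(z)=-\langle z,\log\pi(g)\rangle-J(z,g),\qquad\text{where}\quad 0\le J(z,g)\le K(z,g).$$

*Moreover $A(x)=\max_z G(z,x)$.*

**proof:** The identity holds with $J(z,g)=\sum_e z_e\log(\pi(z)_e/\pi(g)_e)$. This is a nonnegative combination of Kullback-Leibler distances, one for each vertex. The difference $K-J$ is the divergence $K$ applied to the two vectors of vertex outflows, so it too is nonnegative.

The last claim is the usual variational formula. Let $\gamma$ be the forward-backward flow of $\exp x$, and let $\beta_r$ be the total weight of the paths from $r$ to the sink. Then $\pi(\gamma)_e=\exp(x_e)\beta_s/\beta_r$ for $e=(r,s)$. Conservation of flow gives $\langle z,\log\pi(\gamma)\rangle=\langle z,x\rangle-A(x)$. Hence $G(z,x)=A(x)-J(z,\gamma)$, and $J(\gamma,\gamma)=0$. □

The operation that will replace forward-backward is an information projection [8]. For a positive vector $v$, let $\Pi(v)$ be the flow $f$ minimizing $K(f,v)$. It is positive, because positive flows exist and $t\log t$ has slope $-\infty$ at zero. The first-order condition therefore holds with equality: for every flow $z$,

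$$\langle z-f,\log(f/v)\rangle=0,\qquad\text{and so}\qquad K(z,v)=K(z,f)+K(f,v). \tag{3}$$

As in matrix balancing, $\Pi$ multiplies each $v_e$ by a ratio of vertex potentials so that flow is conserved.

**Lemma 2** *Let $g$ be a positive flow, $\lambda\ge1$, and $f=\Pi(v)$, where $v=g\cdot\exp\big((x-\log\pi(g))/\lambda\big)$. Then for every flow $z$,*

$$G(z,x)-G(f,x)\le\lambda\,[K(z,g)-K(z,f)]-(\lambda-1)K(f,g).$$

**proof:** By Lemma 1 and then (3),

$$\begin{aligned}G(z,x)-G(f,x)&=\langle z-f,\,x-\log\pi(g)\rangle-J(z,g)+J(f,g)\\ &\le\lambda\langle z-f,\log(v/g)\rangle+K(f,g)\\ &=\lambda\langle z-f,\log(f/g)\rangle+K(f,g).\end{aligned}$$

Expanding the definition of $K$ shows that the last inner product is $K(z,g)-K(z,f)-K(f,g)$. □

We can now remove the depth from the exponent in (2). For $p>0$ define

$$A_p(x)=\max_z\Big[G(z,x)+\frac1p\sum_e z_e(1-\log z_e)\Big].$$

We call the maximizer $\gamma^{(p)}$ the *tempered flow*, and we write $F_p(\Psi)=\log N(\Psi)-A_p(\log w(\Psi))$.

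**Theorem 1** *Consider a rational product flow with arbitrary positive weight functions. Let $p>0$, and let $\gamma^{(p)}$ be the tempered flow at $x=\log w(\Psi)$.*

*(a) $F_p\le F\le F_p+(\ell/p)(1+\log(m/\ell))$ everywhere.*

*(b) $F_p(\Psi')-F_p(\Psi)$ is at least the sum of the $k$ separate gains*

$$Q_i(\Psi'_i)-\sum_{e\in E,\ c(e)=i}\frac{\gamma^{(p)}_e}{p}\left[\left(\frac{w_e(\Psi')}{w_e(\Psi)}\right)^{p}-1\right],\qquad i=1,\dots,k. \tag{4}$$

*(c) If $g$ is a positive flow and $f=\Pi\big((w(\Psi)\,\bar g)^{p/(p+1)}\big)$, then $K(\gamma^{(p)},f)\le\frac p{p+1}K(\gamma^{(p)},g)$.*

**proof:** Let $B(z)=\sum_e z_e(1-\log z_e)$ and $s=\sum_e z_e$. Then $B\ge0$, and Jensen's inequality gives $B(z)\le s(1+\log(m/s))$. This bound increases for $s\le m$, and $s\le\ell\le m$. Lemma 1 now yields (a).

Write $G_p(z)=G(z,x)+B(z)/p$. For positive $g$ we have the identity

$$B(z)=B(g)-\langle z-g,\log g\rangle-K(z,g). \tag{5}$$

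A maximizer of $G_p$ is positive. Otherwise, along a segment toward a positive flow, $B$ would have slope $+\infty$, while the slope of the concave function $G$ is bounded below. So the derivative of $G_p$ at $\gamma^{(p)}$ vanishes in the direction of every flow. Concavity of $G$ and (5) give

$$G_p(z)\le A_p(x)-K(z,\gamma^{(p)})/p,$$

which also shows that the maximizer is unique. Hence for any $u\in\mathbb R^E$,

$$A_p(x+u)-A_p(x)\le\max_{z\ge0}\Big[\langle z,u\rangle-\frac1pK(z,\gamma^{(p)})\Big]=\sum_e\frac{\gamma_e^{(p)}}p\big(\exp(pu_e)-1\big).$$

Here the maximum is over all nonnegative vectors, and is attained at $z=\gamma^{(p)}\exp(pu)$. Taking $u=\log(w(\Psi')/w(\Psi))$ and applying Baum's inequality to the numerator proves (b).

For (c), apply Lemma 2 with $\lambda=1+1/p$ and with $x'=x-(\log g)/p$ in place of $x$. Its vector $v$ is then $(w\bar g)^{p/(p+1)}$. By (5), $G_p(z)$ differs from $G(z,x')-K(z,g)/p$ by a constant. The lemma therefore reads

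$$G_p(z)-G_p(f)\le K(z,g)-\lambda K(z,f).$$

At $z=\gamma^{(p)}$ the left side is nonnegative. □

So over any number of iterations, $F$ rises by at least the sum of all the gains (4), less the single allowance in (a). An exponent of $(1+\log(m/\ell))/\varepsilon$ makes that allowance $\varepsilon\ell$. For an HMM this exponent depends only on $\varepsilon$ and the number of states.

The allowance is optimal up to a constant factor when $p\le\ell/2$. Take $W\ge2$ disjoint paths of length $\ell$, so that $m/\ell=W$. Suppose that $A\le\tilde A\le A+\eta$, and that for some flow $g$ and all $u$,

$$\tilde A(u)\le\tilde A(0)+\sum_e g_e\big(\exp(pu_e)-1\big)/p.$$

Some path carries flow at most $1/W$. Set $u=(\log W)/p$ on it and let $u\to-\infty$ elsewhere. The sum has a nonpositive limit, so $(\ell/p)\log W\le\log W+\eta$. That is, $\eta\ge(\ell/p-1)\log W$.

## 3 Full Reestimation

For log-linear weights we can dispense with tempering and maximize $M$ itself. We let a flow and the parameters respond to one another in turn, and we begin with what is required of the flow.

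Fix $\lambda\ge1$. A *tracking rule* starts from a flow $f^0$, receives vectors $x^1,\dots,x^n$ one at a time, and answers $x^t$ with a flow $f^t$. It has *cost* $C$ if, for every flow $z$,

$$\sum_{t=1}^n\big[G(z,x^t)-G(f^t,x^t)\big]\le\lambda C-(\lambda-1)\sum_{t=1}^n d(f^t,f^{t-1})^2 . \tag{6}$$

We count arithmetic operations, including $\exp$ and $\log$, at unit cost. We use the following case of the theorem of Chen et al. on entropy-regularized flows [6, Section 10.2].

*Given costs $|b_e|\le m^{O(1)}$ and a tolerance $\delta\ge m^{-O(1)}$, a flow minimizing $\sum_e(b_ef_e+f_e\log f_e)$ to within $\delta$ can be found with high probability in time $m^{1+o(1)}$.*

**Lemma 3** *Suppose that $n$ and a bound $X$ on all $|x^t_e|$ are at most $m^{O(1)}$. Then every DAG has a randomized tracking rule that takes time $m^{1+o(1)}$ per step and, with high probability, has cost $\ell(\log m+2)$.*

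**proof:** Choose one source-sink path through each edge, and let $f^0$ be their average. Routing the paths along one tree out of the source and one tree into the sink, we compute $f^0$ in linear time. Since $f^0\ge1/m$, every flow $z$ has $K(z,f^0)\le\ell(\log m+1)$.

With exact projections, we would obtain $f^t$ from Lemma 2 with $g=f^{t-1}$ and $x=x^t$. Summing over $t$ and using $K\ge d^2$ would give cost $\ell(\log m+1)$. It remains to allow for inexactness.

Let $\xi=1/\big(n(2X+\log m+5)\big)$, and let $f^\circ=\Pi(v)$ be the exact step from $g$. Use the cited algorithm, with $b=-1-\log v$, to find a flow $\hat f$ minimizing $K(\cdot,v)$ to within $(\xi/2m)^2$. The rule answers with

$$f=(1-\xi)\hat f+\xi f^0 .$$

All answers are entrywise at least $\xi/m$, so the costs $b_e$ remain polynomially bounded. Repeating each call $O(\log m)$ times and keeping the best flow makes all calls succeed with high probability.

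By (3), $K(\hat f,f^\circ)\le(\xi/2m)^2$. Hence $|\hat f_e-f^\circ_e|\le2d(\hat f,f^\circ)\le\xi/m$, and so $f\ge(1-\xi)f^\circ$. It follows that $f=(1-\xi)f^\circ+\xi g'$ for some flow $g'$. Using concavity of $G$, the definition of $K$, and convexity of $d(\cdot,g)^2$, respectively, we find

$$\begin{aligned}G(f,x)&\ge G(f^\circ,x)-\xi\ell(2X+\log m),\\ K(z,f)&\le K(z,f^\circ)-\ell\log(1-\xi)+\xi\ell\ \le\ K(z,f^\circ)+3\xi\ell,\\ d(f,g)^2&\le d(f^\circ,g)^2+2\xi\ell .\end{aligned}$$

Lemma 2 for $f^\circ$ therefore gives

$$G(z,x)-G(f,x)\le\lambda[K(z,g)-K(z,f)]-(\lambda-1)d(f,g)^2+\lambda\ell/n .$$

Summing over the $n$ steps completes the proof. □

For the trellis of an HMM there is also an elementary rule. Call a DAG *layered with width $S$* if its vertices lie in layers $0,\dots,\ell$ of size at most $S$, every edge joins consecutive layers, and there are no parallel edges.

**Lemma 4** *A layered DAG of width $S$ has a deterministic tracking rule with cost $\ell\lceil\log_2\ell\rceil\log S$ that takes $O(\ell S^3)$ operations per step.*

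**proof:** Bisect $[0,\ell]$ recursively at integer midpoints until unit intervals remain. Let $I$ range over the $\ell-1$ intervals that are split, and write $I'$ and $I''$ for the halves. Then $\sum_I|I|\le\ell\lceil\log_2\ell\rceil$.

Consider an interval $I=[a,b]$ and vertices $r,s$ in layers $a,b$ that are joined by a path. A *plan* $\sigma$ assigns to each such triple a distribution $\sigma_I(\cdot\mid r,s)$ on those vertices of the midpoint layer that lie on paths from $r$ to $s$. Choosing midpoints from the top down generates a source-sink path $P$. Its probability is $\sigma(P)=\prod_I\sigma_I(P)$, where $\sigma_I(P)$ is the probability of the choice made at $I$. Let $f(\sigma)$ be the resulting flow of edge probabilities. For plans $\omega$ and $\sigma$, the latter positive, put

$$L(\omega,\sigma)=\sum_I|I|\ \mathbb E_{P\sim\omega}\log\frac{\omega_I(P)}{\sigma_I(P)} .$$

The edge used between layers $j$ and $j+1$ is determined by the choices at the intervals containing $[j,j+1]$. By the chain rule and the data processing inequality, the Kullback-Leibler distance between its two distributions is at most the sum of the above expectations over those intervals. Summing over $j$ counts each $I$ exactly $|I|$ times, so

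$$L(\omega,\sigma)\ge K(f(\omega),f(\sigma)). \tag{7}$$

The rule keeps a positive plan $\sigma$. On receiving $x$, it sets $V_{[j,j+1]}(r,s)=x_{(r,s)}$ on unit intervals and works upward by

$$\sigma_I^+(v\mid r,s)=\Big[\sigma_I(v\mid r,s)^{\lambda|I|}\exp\big(V_{I'}(r,v)+V_{I''}(v,s)-V_I(r,s)\big)\Big]^{1/(1+\lambda|I|)},$$

where $V_I(r,s)$ is the number that makes these sum to one. A downward pass then computes the answer $f(\sigma^+)$. Both passes take $O(S^3)$ operations per interval.

Take logarithms, multiply by $1+\lambda|I|$, and sum over $I$ along a path $P$. The $V$ terms telescope. Writing $V$ for the value at $[0,\ell]$,

$$\sum_{e\in P}x_e-\log\sigma^+(P)=V+\lambda\sum_I|I|\log\frac{\sigma^+_I(P)}{\sigma_I(P)} . \tag{8}$$

By the Markov property, the chain of a flow $z$ is generated by some plan $\omega$. Average (8) under $\omega$. Since cross-entropy is at least entropy,

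$$G(z,x)\le V+\lambda[L(\omega,\sigma)-L(\omega,\sigma^+)].$$

Next average (8) under $\sigma^+$. The entropy of $\sigma^+$ is at most its cross-entropy against the chain of $f(\sigma^+)$, which is $H(f(\sigma^+))$. So

$$G(f(\sigma^+),x)\ge V+\lambda L(\sigma^+,\sigma).$$

Subtract, apply (7) to $L(\sigma^+,\sigma)$, and sum over the steps. If we start from the plan whose distributions are all uniform, the initial value of $L(\omega,\sigma)$ is at most $\sum_I|I|\log S$. This gives (6). □

We now give the algorithm. Let the weights be log-linear with range $R$, and let $\Psi$ be the current parameters. Put $x=\log w(\Psi)$ and $u(\Psi')=\log w(\Psi')-x$ on the denominator's edges. Start with $\Psi^{-1}=\Psi^0=\Psi$, and abbreviate

$$u^t=u(\Psi^t),\qquad q^t=(u^t)^2/2R.$$

Round $t=1,\dots,n$ has two parts.

1. Let $y^t=2u^{t-1}-u^{t-2}-q^{t-1}+q^{t-2}$. Give $x+y^t$ to a tracking rule with $\lambda=25R$, and obtain $f^t$.
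2. Obtain $\Psi^t$ from the $k$ separate subproblems

$$\Psi_i^t\in\operatorname*{argmax}_{\Psi'_i}\left[t\,Q_i(\Psi'_i)-\sum_{e\in E,\ c(e)=i}\left((f_e^1+\dots+f^t_e)\,u_e(\Psi')+\frac{f^t_e\,u_e(\Psi')^2}{2R}\right)\right]. \tag{9}$$

The output $\hat\Psi$ is the average of $\Psi^1,\dots,\Psi^n$.

In the scalar case let $a_e$ be the slope of $\log w_e$. With all sums restricted to class $i$, the solution of (9) is the point of the parameter interval nearest to

$$\Psi_i+R\ \frac{t\sum_{e\in E_N}\gamma_ea_e-\sum_{e\in E}(f^1_e+\dots+f_e^t)a_e}{\sum_{e\in E}f^t_ea_e^2}.$$

If the denominator vanishes, the subproblem is linear and an endpoint solves it.

**Theorem 2 (Main Result)** *Let the weights be log-linear with range $R$, and let the tracking rule have cost $C$. Then*

$$\max M-M(\hat\Psi)\le\frac{R\,(25C+4\ell)}{n}. \tag{10}$$

*Consequently, for scalar weights and $0<\varepsilon\le1$, the full reestimation step is computed to within $\varepsilon\ell$:*

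*(a) on every DAG, in $O((R/\varepsilon)\log m)$ rounds and total time $m^{1+o(1)}R/\varepsilon$, with high probability, provided that $R$, $1/\varepsilon$ and all $|\log w_e|$ are at most $m^{O(1)}$;*

*(b) on a layered DAG of width $S\ge2$, deterministically, in $O((R/\varepsilon)\log(2\ell)\log S)$ rounds of $O(\ell S^3)$ operations each.*

**proof:** Write $\|h\|_f^2=\sum_ef_eh_e^2$, and let $\Delta$ denote the difference between the values at rounds $t$ and $t-1$. Put

$$d_t=d(f^t,f^{t-1}),\qquad \nu_t=\|\Delta u^t\|_{f^{t-1}},\qquad d_0=\nu_0=0,$$

and let $d^2=\sum_{t=1}^nd_t^2$ and $\nu^2=\sum_{t=1}^n\nu_t^2$. The range assumption gives, entrywise,

$$|u^t|\le R,\qquad|\Delta u^t|\le R,\qquad0\le q^t\le R/2,\qquad|\Delta q^t|\le|\Delta u^t| . \tag{11}$$

Let $\psi=-\sum_iQ_i$. Let $\Psi^*$ maximize $M$, put $u^*=u(\Psi^*)$, and let $z$ be a flow attaining $A(x+u(\hat\Psi))$ in Lemma 1. Since $\psi$ is convex and $u$ is affine,

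$$\begin{aligned}n\,[A(x)-M(\hat\Psi)]&\le\sum_t\big[\psi(\Psi^t)+G(z,x+u^t)\big],\\ n\,[A(x)-M(\Psi^*)]&\ge\sum_t\big[\psi(\Psi^*)+G(f^t,x+u^*)\big].\end{aligned}$$

Subtracting, $n[M(\Psi^*)-M(\hat\Psi)]\le T_1+T_2+T_3$, where

$$\begin{aligned}T_1&=\sum_t\big[\psi(\Psi^t)+\langle f^t,u^t\rangle-\psi(\Psi^*)-\langle f^t,u^*\rangle\big],\\ T_2&=\sum_t\big[G(z,x+y^t)-G(f^t,x+y^t)\big],\\ T_3&=\sum_t\langle z-f^t,\,u^t-y^t\rangle .\end{aligned}$$

*The term $T_1$.* By (9), $\Psi^t$ minimizes

$$P_t=t\psi+\langle f^1+\dots+f^t,u\rangle+\|u\|^2_{f^t}/2R .$$

This holds for $t=0$ as well, with minimum zero. The function $P_{t-1}-\|u-u^{t-1}\|_{f^{t-1}}^2/2R$ is convex and has the same directional derivatives at $\Psi^{t-1}$ as $P_{t-1}$, so it too is minimized there. Hence

$$\begin{aligned}P_t(\Psi^t)&=P_{t-1}(\Psi^t)+\psi(\Psi^t)+\langle f^t,u^t\rangle+\langle\Delta f^t,q^t\rangle\\ &\ge P_{t-1}(\Psi^{t-1})+\frac{\nu_t^2}{2R}+\psi(\Psi^t)+\langle f^t,u^t\rangle+\langle\Delta f^t,q^t\rangle .\end{aligned}$$

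Sum over $t$, and use $P_n(\Psi^n)\le P_n(\Psi^*)$ and $\|u^*\|_{f^n}^2\le R^2\ell$. This gives

$$T_1\le\frac{R\ell}2-\frac{\nu^2}{2R}-\sum_t\langle\Delta f^t,q^t\rangle .$$

*The term $T_2$.* Since $\lambda-1\ge24R$, inequality (6) gives $T_2\le25RC-24Rd^2$.

*The term $T_3$.* Let $v^t=\Delta u^t+q^{t-1}$. Then $v^0=0$, $|v^t|\le3R/2$, and $u^t-y^t=v^t-v^{t-1}$. Summation by parts gives

$$T_3=\langle z-f^n,v^n\rangle+\sum_t\langle\Delta f^t,v^{t-1}\rangle\le3R\ell+\sum_t\langle\Delta f^t,v^{t-1}\rangle .$$

Adding the three bounds,

$$T_1+T_2+T_3\le25RC+4R\ell-\frac{\nu^2}{2R}-24Rd^2+\sum_t\langle\Delta f^t,h^t\rangle, \tag{12}$$

where

$$h^t=v^{t-1}-q^t=\Delta u^{t-1}+q^{t-2}-q^t=\Delta u^{t-1}-\Delta q^{t-1}-\Delta q^t .$$

By (11), $|h^t|\le3R/2$ and $|h^t|\le|\Delta u^t|+2|\Delta u^{t-1}|$.

It remains to absorb the last sum in (12). For flows $f,g$ and any vector $h$,

$$\langle f-g,h\rangle\le2\,d(f,g)\|h\|_g+\|h\|_\infty d(f,g)^2,\qquad\|h\|_f\le\|h\|_g+\|h\|_\infty d(f,g).$$

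The first follows from $f-g=2\sqrt g(\sqrt f-\sqrt g)+(\sqrt f-\sqrt g)^2$ and the Cauchy-Schwarz inequality. The second is the triangle inequality. Neither involves $\ell$. The second gives $\|h^t\|_{f^{t-1}}\le\nu_t+2(\nu_{t-1}+Rd_{t-1})$, and the first then gives

$$\langle\Delta f^t,h^t\rangle\le2d_t\nu_t+4d_t\nu_{t-1}+4Rd_td_{t-1}+\tfrac32Rd_t^2 .$$

Summing and using Cauchy-Schwarz again,

$$\sum_t\langle\Delta f^t,h^t\rangle\le6d\nu+\tfrac{11}2Rd^2\le\frac{\nu^2}{2R}+18Rd^2+\tfrac{11}2Rd^2\le\frac{\nu^2}{2R}+24Rd^2 .$$

Substitution in (12) proves (10).

For scalar weights, all the subproblems (9) are solved in $O(m)$ operations per round. Parts (a) and (b) follow by taking $C$ from Lemmas 3 and 4. In (a), for example, $n=\lceil R(25\log m+54)/\varepsilon\rceil$ suffices. □

**Corollary 1** *Assume the hypotheses of Theorem 2(a). The following hold with high probability.*

*(a) If the numerator is a single path, parameters within $\varepsilon\ell$ of the global maximum of $F$ are found in time $m^{1+o(1)}R/\varepsilon$.*

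*(b) In general, time $m^{1+o(1)}R^2/\varepsilon^2$ suffices to ascend monotonically in $F$, from any starting point, to parameters at which $\max M<2\varepsilon\ell$.*

**proof:** In (a), every numerator edge has $\gamma_e=1$, so $M(\Psi')=F(\Psi')-F(\Psi)$.

For (b), compute $\hat\Psi$ and evaluate $M(\hat\Psi)$ with one forward pass. If it is at least $\varepsilon\ell$, move to $\hat\Psi$ and repeat. Otherwise stop, and Theorem 2 shows that $\max M<2\varepsilon\ell$. Each move raises $F$ by at least $\varepsilon\ell$, and $F$ varies by at most $2R\ell$. So there are at most $2R/\varepsilon$ moves. □

## 4 A Lower Bound for Gradient Methods

We now show that forward-backward passes, used in the customary way, cannot achieve this running time. A *query with $B$ bits* names any real parameter vector. It receives $\log D$ with additive error at most $2^{-B}$, and each partial derivative of $\log D$ with relative error at most $2^{-B}$. When all slopes $a_e$ equal one, these derivatives are the totals of $\gamma_e$ over the classes, which is all that (2) uses.

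**Theorem 3** *Let $B\ge0$, let $W$ divide $\ell$, and suppose that $W(B+1+2\log\ell)\le\ell-2$. There is a distribution on scalar log-linear problems with $R=1$, depth $\ell$, $m=W\ell$ edges and a single-path numerator, and a way of answering queries with $B$ bits, with the following property. Any algorithm, randomized or not, that learns about the denominator's weights only through at most $W/8-1$ queries falls short of $\max F$ by at least $(\ell-1)/4-\log W-1$ in expectation.*

**proof:** There are $W$ parameters, each in $[0,1]$. Let $\rho_1,\dots,\rho_W$ be independent and uniform on $\{1,\dots,W\}$. Put $L=\ell-1$ and $\tau_j=\Psi_j-\rho_j/W$. The denominator consists of $W$ parallel edges of weights $\exp\Psi_j$, followed by $W$ disjoint paths of length $L$. Every edge of path $j$ has weight $\exp\tau_j$. The numerator is one path with $\ell/W$ edges of weight $\exp\Psi_j$ for each $j$.

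Let a bar denote the average over $j$, and let $\tau^*=\max_j\tau_j$. Then

$$-F(\Psi)=\log\sum_j\exp\Psi_j+\log\sum_j\exp(L\tau_j)-\ell\bar\Psi\ \ge\ \log W+L(\tau^*-\bar\tau)-L\bar\rho/W .$$

At $\Psi=\rho/W$ the left side is at most $2\log W+1-L\bar\rho/W$. Therefore

$$\max F-F(\Psi)\ge L(\tau^*-\bar\tau)-\log W-1 . \tag{13}$$

We answer each query as though the paths $j$ with $\tau_j\le\tau^*-1/W$ were absent. To check the accuracy, let $\mu_j$ and $\mu'_j$ be the true values of $\gamma$ on parallel edge $j$ and on path $j$. The $j$th derivative is $\mu_j+L\mu'_j$. Since $\max_i\Psi_i\le\tau^*+1$ and $\Psi_j\ge\tau_j$,

$$\mu_j\ge\exp(\tau_j-\tau^*-1)/W,\qquad\mu'_j\le\exp\big(L(\tau_j-\tau^*)\big).$$

For an omitted path it follows that

$$L\mu'_j/\mu_j\le LW\exp\big(1-(L-1)/W\big)\le2^{-B}.$$

Because $L\ge2$, the omitted paths together carry a fraction at most $2^{-B}/2$ of $D$. Omitting them changes $\log D$ by at most $2^{-B}$ and multiplies each remaining $\mu'_j$ by at most $1+2^{-B}$. So the answers are valid.

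These answers can be produced from tests of the form "is $\rho_j=v$?". Visit the pairs $(j,v)$ in decreasing order of the level $\Psi_j-v/W$. Test each pair unless it was tested earlier or $\rho_j$ has already been found. The first visited pair with $\rho_j=v$ has level $\tau^*$. Continue until the level falls to $\tau^*-1/W$, at which point the answer is determined.

Each test succeeds with conditional probability at least $1/W$, so reaching $\tau^*$ takes at most $W$ tests in expectation. At most one more test per class follows. Thus $n$ queries use at most $2Wn$ tests in expectation.

Finally, run the same sweep at the algorithm's output, and continue until every $\rho_j$ is found. After level $\tau^*$ is reached, class $j$ needs at most $W(\tau^*-\tau_j)+1$ tests. Each class is tested in the order $v=1,2,\dots$, so the total number of tests over the whole process is exactly $\sum_j\rho_j$. Taking expectations,

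$$\frac{W(W+1)}2\le2Wn+2W+W^2\,\mathbb E[\tau^*-\bar\tau].$$

If $n+1\le W/8$, then $\mathbb E[\tau^*-\bar\tau]\ge1/4$, and (13) completes the proof. □

Take $B=O(\log\ell)$ and $W$ of order $\ell/\log\ell$. For large $\ell$, an expected error of $\ell/5$ then requires $\Omega(\sqrt{m/\log m})$ queries. If each is answered by a pass over the graph, the time is $m^{3/2-o(1)}$. Corollary 1(a) solves the same problems in time $m^{1+o(1)}$.

## 5 Discussion

Every method that combines Baum's inequality in the numerator with an upper bound on the denominator maximizes a function lying below $M$. For scalar log-linear weights, Theorem 2 therefore matches, to within $\varepsilon\ell$, the largest gain that any such bound could certify. Theorem 3 shows that this speed cannot be reached by choosing better steps from the same finite-precision class totals.

The proof of (10) uses only that each $Q_i$ is continuous and concave, and that $u$ is affine with variation at most $R$. Concave log-priors may therefore be added to the $Q_i$. The proof also covers weights whose logarithms are differentiable and concave, such as normalized Gaussian and discrete densities in their natural parameters. There one takes $u_e$ to be the linearization of $\log(w_e(\Psi')/w_e(\Psi))$ at $\Psi$. Since $A$ is increasing, $\sum_iQ_i-A(x+u)+A(x)$ is still a lower bound on the gain in $F$. Inequality (10) then holds for this function in place of $M$, with $R$ bounding the variation of $u$. The subproblems (9) remain separate and convex, but need not have closed forms.

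Our accuracy is additive and proportional to $\ell$, and the running time grows as $1/\varepsilon$, so the results are strongest at a fixed accuracy per observation. When the numerator has many paths, Corollary 1(b) finds an approximate fixed point of reestimation, which need not be a global maximum. In Theorem 1 it is $F_p$ that rises at every iteration, while $F$ may dip within the allowance of part (a).

The algorithm of [6] is not at present a practical one, and we report no experiments. Any other method of computing $\Pi$ to the stated accuracy may be substituted in Lemma 3. The rule of Lemma 4 needs no such machinery, and each of its steps costs about $S$ forward-backward passes over a fully connected trellis. Whether general DAGs admit an equally simple rule, with cost $\ell\log^{O(1)}m$ and nearly linear time per step, remains open.
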